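# Quantifying How Context Order Closes the Gap Between Pre-Training and In-Context Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model is pre-trained on coherent documents, but it is prompted with a stack of independent examples. Every seam between two examples is unnatural, so the KL divergence from the prompt law to the pre-training law typically grows linearly in the number $n$ of examples. Bayesian theories of in-context learning (ICL) either leave the seams out or assume that each example carries more signal than its seam costs. We show that the order of the examples can absorb this cost.

Consider a mixture of hidden Markov concepts with $S$ states and reset probability $a$, and draw the order with probability proportional to the model's own likelihood. All $n$ seams together then cost at most $6S/a$ nats, for every $n$. This is optimal up to a constant factor. We deduce a finite-sample bound on the ICL error in terms of the context length and the KL divergences between the query task and the pre-training tasks. It holds for every query distribution, with no distinguishability or margin condition. We also treat imperfect pre-training, corpora that are arbitrary outside the target concept, and infinite state spaces. In contrast, both the given order and the most likely order can lead a perfectly trained model to the wrong task.

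## 1 Introduction

Pre-trained language models (LMs) can solve a task from a few examples placed in the prompt (Brown et al., 2020). Song et al. (2025) ask how this ability depends on pre-training and on the construction of the context. They argue that a realistic answer must treat examples stacked in sequence, and should relate performance to the context length and to the KL divergence between tasks.

Stacking creates a basic difficulty. In a document, each passage depends on the one before it. In a prompt, the examples are independent. A long prompt is therefore exponentially atypical for the very task that produced it. Earlier work deals with this in three ways.

The first line of work removes the difficulty from the model, so that prompts and pre-training sequences have the same law given the task (Zhang et al., 2023; Ma et al., 2025; Liu et al., 2026). The Bayesian theorem of Song et al. (2025) belongs here, since its proof factorizes the likelihood over examples.

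The second line pays for each seam separately. Xie et al. (2022) study mixtures of hidden Markov models (HMMs). They prove consistency when the KL divergence per example between the target and every other concept exceeds a mismatch constant. Without this *distinguishability condition*, their error bounds retain a term that does not vanish as $n\to\infty$. Wies et al. (2023) obtain finite-sample guarantees under a similar KL gap, a label margin, and an LM that is accurate on every prefix, however unlikely.

The third line is empirical. Example order strongly affects accuracy (Lu et al., 2022), and one can search for a good distribution over orders (Batorski and Swoboda, 2026). To our knowledge, no earlier result says how much of the mismatch an order can remove.

**Our Contribution:** We show that a suitable order removes all but a bounded amount of it.

**(1)** We analyze a context construction that uses only the LM and the given examples. It samples their order in proportion to the LM's likelihood. In a topic–class model it succeeds where the given order and the most likely order both fail (Claim 1).

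**(2)** We prove that the total cost of the seams is at most $6S/a$, whatever the context length, example length and vocabulary. A lower bound of $S/(9a)$ holds in the worst case for every ordering rule (Theorem 1).

**(3)** For an arbitrary query distribution $\mu$, and $H$ pre-training tasks with example laws $\nu_h$ and weights $\pi_h$, we prove (Theorem 2)
$$
(\text{ICL error})^2\ \lesssim\ \min_h\left\{\frac{\mathrm{KL}(\mu\|\nu_h)}{a^2}+\frac{\log(H/\pi_h)+S/a}{an}\right\}.
$$

**(4)** We show that average accuracy on ordinary documents is enough, and that only the target concept needs a Markov structure (Theorem 3). Its state space may be infinite (Theorem 4).

## 2 The Framework for Data Generation and Prediction

Logarithms are natural, $\mathrm{TV}$ is half the $\ell_1$ distance, and $\mu^n$ denotes a product law.

### 2.1 Modeling documents with latent concepts

**Segments.** A segment $s=(X,y)$ consists of an input $X$ and an answer $y$. It belongs to a finite set $\mathcal E$, such as the set of strings of $N$ tokens. A document is a sequence of $n+1$ segments. A *seam* is the boundary between two consecutive segments.

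**Latent concepts.** A concept consists of:

- a set of hidden states with a positive probability vector $\rho$;
- a transition matrix $T$ with $\rho T=\rho$;
- a law $\tilde\nu$ for a triple $W=(z^-,s,z^+)$, in which the entry state $z^-$ and the exit state $z^+$ both have law $\rho$.

To generate a document, draw $W_1\sim\tilde\nu$. Given the past, draw $z^-_{t+1}\sim T(z_t^+,\cdot)$, and complete $W_{t+1}$ from $\tilde\nu(\cdot\mid z^-_{t+1})$. With $k(z,z')=T(z,z')/\rho(z')$, this gives
$$
\Pr(W_1,\dots,W_{n+1})=\prod_{t=1}^{n+1}\tilde\nu(W_t)\prod_{t=1}^{n}k(z_t^+,z_{t+1}^-). \tag{1}
$$
Only the segments are observed. We write $P$ for the law of the document and $\nu$ for the law of one segment. Every stationary HMM, cut into blocks of $N$ tokens, has this form.

**Pre-training and query data.** The pre-training law is $q=\sum_{h=1}^H\pi_hP_h$, where concept $h$ has document law $P_h$ and segment law $\nu_h$. The context examples $s_1,\dots,s_n$ and the query $(X_{\rm q},y_{\rm q})$ are independent draws from a law $\mu$ on $\mathcal E$.

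### 2.2 Modeling context construction and ICL prediction

An LM is a law $M$ on $\mathcal E^{n+1}$, and we use the same letter for its marginals and conditionals. Perfect pre-training means $M=q$.

**Context construction.** The usual prompt is $\mathbf Z_{\rm stacked}=(s_1,\dots,s_n,X_{\rm q})$. An *ordering rule* is any randomized choice of a permutation $\sigma$ of $[n]$ from these data. It produces the prompt $(s_\sigma,X_{\rm q})$, where $s_\sigma=(s_{\sigma(1)},\dots,s_{\sigma(n)})$. We study the *sampled order*
$$
\mathbf Z_{\rm sampled}=(s_\sigma,X_{\rm q}),\qquad \Pr(\sigma\mid s_{1:n},X_{\rm q})\ \propto\ M(s_\sigma,X_{\rm q}). \tag{2}
$$
The rule does not use $\mu$, the concepts or the hidden states. No example is added, removed or edited.

**Prediction.** The answer is drawn from $M(\cdot\mid\mathbf Z_{\rm sampled})$. For any document law, let a bar denote averaging over the order of the first $n$ segments:
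$$
\bar M(s_{1:n},s)=\frac1{n!}\sum_\sigma M(s_\sigma,s).
$$
Summing over $\sigma$ in (2) shows that the answer has law $\bar M(\cdot\mid s_{1:n},X_{\rm q})$. We measure its error by
$$
\mathrm{Err}_n(M)=\mathbb E\ \mathrm{TV}\big(\bar M(\cdot\mid s_{1:n},X_{\rm q}),\ \mu(\cdot\mid X_{\rm q})\big).
$$
Conditionals on null events may be defined arbitrarily.

### 2.3 Comparing the construction with existing works

Rule (2) makes the order of the prompt look like that of a document with the same contents. What remains is to compare the *bag*, or multiset, of $n$ consecutive segments with a bag of independent ones.

The closest result on this question is due to de Bernardini, Gallesco and Popov (2018). They bound the total variation between the two bags uniformly in $n$, for Markov chains whose transition density is Hölder continuous and satisfies $\sup|k-1|<1$. Their bound is stronger than ours for nearly independent chains. We need strongly dependent chains, for which $k$ is large, and we need control of the likelihood ratio itself. Han and Niles-Weed (2024) prove a related bounded-divergence phenomenon for shuffled *independent* coordinates with different laws.

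The guarantees of Xie et al. (2022) and Wies et al. (2023) concern the given order. The next section shows that some condition like theirs is unavoidable for that order.

## 3 A Statistical Model: The Order of the Context Decides the Predicted Topic

We adapt the topic–class tokens of Song et al. (2025), allowing the class to change between segments. A token is a pair (topic, class), with topics $0,1,2$ and ten classes. The $N\ge2$ tokens of a segment share one class, which is uniform in the first segment. The first $N-1$ tokens have topic $0$, and the last is the answer.

There are two equally likely concepts. Under concept $h\in\{1,2\}$, each answer independently has topic $h$ with probability $0.9$, and topic $3-h$ otherwise. At a seam, concept 1 keeps the class with probability $0.9$ and otherwise redraws it uniformly. Concept 2 always redraws it.

**Claim 1.** *Let $M=q$ and $n\to\infty$.*

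1. *If $\mu=\nu_1$ and the prompt is $\mathbf Z_{\rm stacked}$, the predicted probability of topic 1 tends to $0.1$ in probability. Its true value is $0.9$.*
2. *If $\mu=\nu_2$ and the order maximizes the LM's likelihood, the predicted probability of topic 2 tends to $0.1$ in probability. Its true value is $0.9$.*
3. *With the sampled order, $\mathrm{Err}_n(q)=O(n^{-1/2})$ for both tasks.*

*Moreover, there is an LM $M'$ with $\mathrm{TV}(M',P_1)\le e^{-n/3}$ that answers topic 2 on $\mathbf Z_{\rm stacked}$ with probability tending to one when $\mu=\nu_1$.*

**Remark 1.** The given order is too incoherent for concept 1, while the most likely order creates false evidence for it. The last statement shows that even an exponentially small pre-training error does not control the LM on stacked prompts. The proof is in Appendix F.

## 4 Generalized Case: Quantifying the Effect of Context Order in ICL

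We use two assumptions on a concept, which are discussed in Appendix A.

**Assumption 1** (Reset at seams). For some $a\in(0,1/2]$, we have $T(z,z')\ge a\rho(z')$ for all $z,z'$.

**Assumption 2** (Finite memory). There are at most $S$ hidden states.

The distance from the query task to the pre-training mixture enters through
$$
B_n=\frac{6S}{a}-\log\sum_{h=1}^H\pi_h\exp\Big(-\frac{7(n+1)}{a}\,\mathrm{KL}(\mu\|\nu_h)\Big). \tag{3}
$$
If $\mu=\nu_h$, then $B_n\le 6S/a+\log(1/\pi_h)$ for all $n$.

### 4.1 The total cost of the seams

**Theorem 1.** *Suppose that every concept satisfies Assumptions 1 and 2, and let $n\ge1$.*

*(a) For each concept, the likelihood ratio $L=\bar P/\nu^{n+1}$ satisfies*
$$
\mathbb E_{\nu^{n+1}}\big[L^{-a/6}\big]\le e^{S},\qquad\text{and hence}\qquad \mathrm{KL}(\nu^{n+1}\|\bar P)\le \frac{6S}{a}.
$$

*(b) Let $M=q$. For every $\mu$,*
$$
\mathrm{KL}\big(\mathrm{law}(\mathbf Z_{\rm sampled})\,\|\,q\big)\ \le\ \mathrm{KL}(\mu^{n+1}\|\bar q)\ \le\ B_n .
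$$
*No ordering rule gives a smaller left-hand side, even if it knows $\mu$.*

*(c) For every even $S$ and every $a\in(0,1/2]$, there is a concept satisfying both assumptions such that, with $q=P$ and $\mu=\nu$, the prompt $\mathbf Z$ of any ordering rule satisfies*
$$
\liminf_{n\to\infty}\mathrm{KL}(\mathrm{law}(\mathbf Z)\|q)\ge \frac{S}{9a}.
$$

**Remark 2.** For concept 1 of Section 3, the given order costs about $1.85n$ nats. The sampled order costs a constant. The bound does not depend on $N$, the vocabulary, or the smallest stationary or emission probability.

The proof bounds the sum over orders from below by a permanent. Van der Waerden's inequality then shows that the loss is governed by the deviations of the empirical entry and exit states from $\rho$. These deviations carry $O(S)$ nats in total.

### 4.2 ICL performance, context length and KL divergence

**Theorem 2.** *Suppose that every concept satisfies Assumptions 1 and 2. For every $\mu$ and every $n\ge1$,*
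$$
\mathrm{Err}_n(q)\ \le\ 7\sqrt{\frac{B_n}{an}}+\sqrt{\frac{2\log H}{n}} .
$$

**Remark 3.** Keeping one term of the sum in (3) gives the bound in the introduction. The concepts may be arbitrarily close to each other, and $\mu$ need not be one of them.

If $\mu=\nu_h$, the whole answer distribution is recovered at rate $n^{-1/2}$, for any fixed example length. Otherwise the limiting error is $O\big(\min_h\sqrt{\mathrm{KL}(\mu\|\nu_h)}/a\big)$. Some such term is necessary, since an LM trained on a single concept with independent segments ignores its context. Moving pre-training weight toward tasks closer to $\mu$ lowers $B_n$, in line with the experiments of Song et al. (2025).

If the best answer under $\mu$ has margin $\gamma$ at every input, Markov's inequality shows that the mode of $\bar q(\cdot\mid s_{1:n},X_{\rm q})$ is that answer with probability at least $1-2\,\mathrm{Err}_n(q)/\gamma$.

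### 4.3 Imperfect pre-training and general corpora

We now model only the target concept. The remainder of the corpus is an arbitrary law $Q$ on $\mathcal E^{n+1}$.

**Theorem 3.** *Let $P$ satisfy Assumptions 1 and 2, and let $\mu=\nu$. Suppose that, for some $w\in(0,1]$,*
$$
\mathrm{TV}\big(M,\ wP+(1-w)Q\big)\le\varepsilon .
$$
*Suppose also that some permutation-invariant set $G\subseteq\mathcal E^n$ satisfies $\nu^n(G^c)+Q(s_{1:n}\in G)\le\tau$. Then*
$$
\mathrm{Err}_n(M)\ \le\ \frac{10}{a}\sqrt{\frac Sn}+2e^{S}\Big(\frac{2\varepsilon+\tau}{w}\Big)^{a/7}.
$$

**Remark 4.** Both the order and the answer come from the imperfect model $M$. By Pinsker's inequality, an excess log-loss of $2\varepsilon^2$ per document suffices. The way $\varepsilon$ enters the bound does not depend on $n$. Claim 1 rules out any such bound for the given order.

The condition on $G$ only asks that the task be identifiable. Let $Q$ come from any mixture of stationary ergodic segment processes whose segment laws differ from $\nu$. Take $G$ to be the set of sequences whose empirical law is within $n^{-1/4}$ of $\nu$. Chebyshev's inequality and the ergodic theorem then give $\tau\to0$.

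Finally, the number of states can be replaced by the information that crosses one seam. Define
$$
\kappa=\sum_{z,z'}\rho(z)\rho(z')k(z,z')^2 .
$$
This is one plus the $\chi^2$ mutual information between an exit state and the next entry state. Under Assumption 2 we have $\kappa\le S$, because $\rho(z)k(z,z')\le1$.

**Theorem 4.** *Let $P$ have countably many hidden states, satisfy Assumption 1, and have $\kappa<\infty$. Then for every $n\ge1$,*
$$
\mathrm{KL}(\nu^{n+1}\|\bar P)\le 400\,\kappa/a^4 .
$$
*Under the remaining hypotheses of Theorem 3, $\mathrm{Err}_n(M)\to0$ whenever $w$ is fixed and $\varepsilon,\tau\to0$ as $n\to\infty$.*

## A Justification of Assumptions and Cited Tools

Assumption 1 says that
$$
T(z,z')=a\rho(z')+(1-a)R(z,z') \tag{4}
$$
for a stochastic matrix $R$ with $\rho R=\rho$. Thus a document starts afresh at each seam with some positive probability. For a stationary HMM, it follows from the lower bound on transitions that Xie et al. (2022, Assumption 5) impose on the target concept. Some condition of this kind is needed. If the class in Section 3 never changed, every order of a typical context would have probability zero.

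We use four known results.

**(T1) Entropy inequality.** For probability laws $\mathbb Q,\mathbb P$, we have $\mathbb E_{\mathbb Q}f\le \mathrm{KL}(\mathbb Q\|\mathbb P)+\log\mathbb E_{\mathbb P}e^f$.

**(T2) Van der Waerden's inequality.** We use the Egorychev–Falikman theorem in its capacity form (Gurvits, 2008). For a positive $n\times n$ matrix $A$,
$$
\log\frac{\operatorname{per}A}{n!}\ \ge\ \inf_{x\in(0,\infty)^n}\Big[\sum_i\log\frac{(Ax)_i}{n}-\sum_j\log x_j\Big].
$$

**(T3) Multinomial concentration** (Agrawal, 2020). If $\hat\rho$ is the empirical law of $m$ independent draws from a law $\rho$ on at most $S$ points, then $\mathbb E\exp\big(\frac m2\mathrm{KL}(\hat\rho\|\rho)\big)\le2^{S-1}$.

**(T4) Hoeffding's inequality for Markov chains** (Fan et al., 2021). Let $(W_t)$ be a stationary chain whose transition operator has norm at most $\lambda<1$ on mean-zero $L^2$ functions. For $f$ with values in $[0,1]$ and $\theta\in\mathbb R$,
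$$
\mathbb E\exp\Big(\theta\sum_{t=1}^n(f(W_t)-\mathbb Ef)\Big)\le\exp\Big(\frac{1+\lambda}{1-\lambda}\cdot\frac{n\theta^2}{8}\Big).
$$

## B Proof of Theorem 1

Fix a concept and let $W_1,\dots,W_{n+1}$ be independent with law $\tilde\nu$. With the convention $\sigma(n+1)=n+1$, define
$$
\Lambda=\frac1{n!}\sum_\sigma\prod_{t=1}^nk\big(z^+_{\sigma(t)},z^-_{\sigma(t+1)}\big).
$$
By (1),
$$
L=\mathbb E[\Lambda\mid s_1,\dots,s_{n+1}]. \tag{5}
$$
Let $n_z^\pm=|\{i\le n:z_i^\pm=z\}|$ and $\hat\rho^\pm(z)=n_z^\pm/n$. We first bound $\Lambda$ deterministically in terms of these counts.

For each $z$ with $n_z^+\ge1$, list the indices $i\le n$ with exit state $z$ as $i(z,1)<\dots<i(z,n_z^+)$. Call the last one *special* and the others *ordinary*. For $i,j\in[n]$, put
$$
A_{ij}=\begin{cases}k(z_i^+,z_j^-)&\text{if $i$ is ordinary},\\ 1&\text{if $i$ is special}.\end{cases}
$$

**Lemma 1.** $\Lambda\ge a^S\operatorname{per}(A)/n!$.

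*Proof.* We use the last-exit encoding behind the BEST theorem (van Aardenne-Ehrenfest and de Bruijn, 1951). Let $r\le S$ be the number of special indices. Given an order $\sigma$, define a permutation $\phi$ of $[n]$ as follows.

Suppose that position $t$ is the $\ell$-th occurrence of the exit state $z$ along $\sigma$, with $\ell<n_z^+$. Then $t<n$, and we set $\phi(i(z,\ell))=\sigma(t+1)$. This assigns distinct values to the $n-r$ ordinary indices. List the other $r$ values in their order of appearance in $\sigma$, and call this list the reserve. Assign its entries to the special indices, taken in increasing order.

The order $\sigma$ can be recovered from $\phi$. Its first entry is the first reserve value. Given $\sigma(1),\dots,\sigma(t)$, we know the pair $(z,\ell)$ of position $t$. Then $\sigma(t+1)=\phi(i(z,\ell))$ if $\ell<n_z^+$, and otherwise $\sigma(t+1)$ is the next unused reserve value. So $\sigma\mapsto\phi$ is injective, and hence a bijection on permutations.

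In the product indexed by $\sigma$, the positions with $\ell<n_z^+$ contribute exactly $\prod_iA_{i\phi(i)}$. Each of the other $r$ factors is at least $a$. Summing over $\sigma$ proves the lemma. ∎

The next lemma is a form of reverse hypercontractivity (Mossel et al., 2013). We prove the version that we need.

**Lemma 2.** *If $g\ge0$ and $\mathbb E_\rho g=1$, then $\mathbb E_\rho[g^a+(Tg)^{-a}]\le2$.*

*Proof.* Write $v(x)=a+(1-a)x$. By (4), $Tg=R\,v(g)$. Jensen's inequality and $\rho R=\rho$ give $\mathbb E_\rho(Tg)^{-a}\le\mathbb E_\rho v(g)^{-a}$. It therefore suffices to show that $x^a+v(x)^{-a}$, which equals $2$ at $x=1$, is concave.

Differentiating twice, concavity is equivalent to
$$
v(x)^{2+a}/x^{2-a}\ge1-a^2\qquad(x>0).
$$
The logarithmic derivative of the left side has the sign of $2(1-a)x-(2-a)$. Its minimum is thus at $x_*=(2-a)/(2-2a)\le3/2$. The weighted AM–GM inequality gives $v(x)\ge x^{1-a}$. So the minimum is at least $x_*^{-a^2}\ge e^{-a^2}\ge1-a^2$. ∎

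**Lemma 3.** *For every $W_1,\dots,W_{n+1}$,*
$$
-a\log\Lambda\le(e^{-1}+\log4)S+2n\,\mathrm{KL}(\hat\rho^+\|\rho)+n\,\mathrm{KL}(\hat\rho^-\|\rho).
$$

*Proof.* Apply (T2) to $A$. By homogeneity we may restrict to $\sum_jx_j=n$. Put
$$
g(z)=\frac1{n\rho(z)}\sum_{j:\,z_j^-=z}x_j ,
$$
so that $\mathbb E_\rho g=1$. Then $(Ax)_i/n$ equals $Tg(z_i^+)$ for ordinary $i$, and equals $1$ for special $i$. Applying AM–GM within each entry state gives
$$
\sum_j\log x_j\le\sum_zn_z^-\log g(z)-n\,\mathrm{KL}(\hat\rho^-\|\rho)\le\sum_zn_z^-\log g(z).
$$
Hence
$$
-\log\frac{\operatorname{per}A}{n!}\le\sup_{g\ge0,\ \mathbb E_\rho g=1}\ \sum_z\Big[n_z^-\log g(z)-(n_z^+-1)_+\log Tg(z)\Big]. \tag{6}
$$

Let $\psi(c,\lambda)=c\log(c/\lambda)-c+\lambda\ge0$, with $0\log 0=0$. Maximizing over $u\ge0$ shows that
$$
c\log u\le\psi(c,\lambda)+\lambda(u-1).
$$
Use this with $\lambda=n\rho(z)$, once for $(c,u)=(n_z^-,g(z)^a)$ and once for $(c,u)=((n_z^+-1)_+,Tg(z)^{-a})$. By Lemma 2, the terms $\lambda(u-1)$ have a nonpositive sum. So (6) gives
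$$
-a\log\frac{\operatorname{per}A}{n!}\le\sum_z\psi\big(n_z^-,n\rho(z)\big)+\sum_z\psi\big((n_z^+-1)_+,n\rho(z)\big).
$$

For $c\ge1$ and $u=\lambda/c$, we have
$$
\psi(c-1,\lambda)-\psi(c,\lambda)\le1+\log u\le(u-1-\log u)+\log4\le\psi(c,\lambda)+\log4 .
$$
Thus $\psi((c-1)_+,\lambda)\le2\psi(c,\lambda)+\log4$ for every integer $c\ge0$. Also $\sum_z\psi(n_z^\pm,n\rho(z))=n\,\mathrm{KL}(\hat\rho^\pm\|\rho)$. Lemma 1 and $a\log(1/a)\le e^{-1}$ finish the proof. ∎

**Proof of (a).** Use (5) and Jensen's inequality, then Lemma 3, then Hölder's inequality with exponents $3/2$ and $3$:
$$
\mathbb EL^{-a/6}\le\mathbb E\Lambda^{-a/6}\le e^{0.3S}\Big(\mathbb Ee^{\frac n2\mathrm{KL}(\hat\rho^+\|\rho)}\Big)^{2/3}\Big(\mathbb Ee^{\frac n2\mathrm{KL}(\hat\rho^-\|\rho)}\Big)^{1/3}.
$$
By (T3), this is at most $e^{0.3S}2^{S}\le e^S$. Jensen's inequality now gives $\mathbb E[-\log L]\le6S/a$.

**Proof of (b).** Write $D_h=\mathrm{KL}(\mu\|\nu_h)$. If $D_h<\infty$, apply (T1) to $-\frac a6\log L$ and use part (a):
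$$
\mathrm{KL}(\mu^{n+1}\|\bar P_h)=(n+1)D_h+\mathbb E_{\mu^{n+1}}[-\log L]\le\frac{7(n+1)D_h+6S}{a}.
$$
For any probability vector $\omega$, concavity of the logarithm gives
$$
\mathrm{KL}(\mu^{n+1}\|\bar q)\le\sum_h\omega_h\Big[\mathrm{KL}(\mu^{n+1}\|\bar P_h)+\log\frac{\omega_h}{\pi_h}\Big].
$$
When $B_n<\infty$, the choice $\omega_h\propto\pi_he^{-7(n+1)D_h/a}$ bounds the right side by $B_n$.

Let $p$ be the law of $\mathbf Z_{\rm stacked}$, and regard $q$ and $\bar q$ as laws on prompts by dropping the last answer. Uniformly shuffling the first $n$ segments sends $q$ to $\bar q$. It sends the prompt law of any ordering rule to $p$. By data processing, every rule therefore has divergence at least $\mathrm{KL}(p\|\bar q)$.

If this quantity is finite, (2) shows that $\mathbf Z_{\rm sampled}$ has probability mass function $pq/\bar q$. Since $p/\bar q$ is invariant under reordering, its divergence from $q$ equals $\mathrm{KL}(p\|\bar q)$. Restoring the last answer can only increase this divergence, so it is at most $\mathrm{KL}(\mu^{n+1}\|\bar q)$.

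**Proof of (c).** Let $\rho$ be uniform and group the states into $S/2$ pairs. Let $R$ in (4) send each state to its partner. Let $z^-=z^+$, and let the segment display this state.

For each pair $j$, let $f_j$ equal $+1$ and $-1$ on its two states and $0$ elsewhere. These functions are orthogonal, have mean zero, and satisfy $Tf_j=-(1-a)f_j$. Consider the vector with coordinates
$$
\sqrt{\frac S{2n}}\sum_{t\le n}f_j(s_t),\qquad j=1,\dots,S/2 .
$$
It does not depend on the order. For independent examples it converges in law to $\mathcal N(0,I)$. Under $P$, the central limit theorem for finite Markov chains gives the limit $\mathcal N(0,I/x)$, where $x=(2-a)/a\ge3$.

By data processing and lower semicontinuity of KL, the limit inferior in (c) is at least $\frac S4(x-1-\log x)$. Since $x-1-\log x\ge0.3x$ for $x\ge3$, and $x\ge1.5/a$, this is at least $S/(9a)$. ∎

## C Proof of Theorem 2

**Lemma 4.** *For finite measures $\alpha,\beta$ on pairs $(u,y)$,*
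$$
\sum_u\alpha(u)\,\mathrm{TV}\big(\alpha(\cdot\mid u),\beta(\cdot\mid u)\big)\le\|\alpha-\beta\|_1 .
$$

*Proof.* The measure $\alpha(u)\beta(y\mid u)$ is at $\ell_1$ distance $\sum_u|\alpha(u)-\beta(u)|\le\|\alpha-\beta\|_1$ from $\beta$. It is therefore within $2\|\alpha-\beta\|_1$ of $\alpha$. The left side of the lemma is half its distance from $\alpha$. ∎

Write $\mathcal B$ for the bag of $s_1,\dots,s_n$. The next lemma shows that, within one concept, the bag says little about the state passed on to the query.

**Lemma 5.** *Under Assumption 1, a document from $P$ can be generated jointly with an integer $m\sim1+\mathrm{Bin}(n-1,a)$ and a random law $\hat\rho$ with the following properties. Given $m$, the law $\hat\rho$ is the empirical law of $m$ independent draws from $\rho$. Moreover,*
$$
\mathrm{TV}\big(P(s_{n+1}\in\cdot\mid\mathcal B),\nu\big)\le\mathbb E[U\mid\mathcal B],\qquad U:=\mathrm{TV}(\hat\rho T,\rho)\le\mathrm{TV}(\hat\rho,\rho).
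$$

*Proof.* We use splitting (Nummelin, 1978). At each of the first $n-1$ seams, toss an independent coin. With probability $a$, draw the next entry state from $\rho$. Otherwise use $R$.

The resets cut $W_1,\dots,W_n$ into $m$ runs. Given $m$, all compositions of $n$ into $m$ run lengths are equally likely. Given the lengths, the runs are independent stationary chains with the same transition rule. Hence, given $m$, the runs are exchangeable and their final exit states are independent with law $\rho$. Let $\hat\rho$ be the empirical law of these states.

Permuting the runs does not change $\mathcal B$. So the conditional law of $z_n^+$ given $\mathcal B$ is $\mathbb E[\hat\rho\mid\mathcal B]$, and that of $z^-_{n+1}$ is $\mathbb E[\hat\rho T\mid\mathcal B]$. The segment $s_{n+1}$ is produced from $z^-_{n+1}$ by a channel that maps $\rho$ to $\nu$. Data processing and convexity give the result. ∎

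**Proof of Theorem 2.** Write $B=B_n$ and assume that it is finite. Let $\mathbb P$ be the joint law of a concept $h\sim\pi$, its document, and the variables of Lemma 5. Define $\mathbb Q$ by
$$
\frac{d\mathbb Q}{d\mathbb P}=\frac{\mu^n(s_{1:n})}{\bar q(s_{1:n})}.
$$
This density is a function of $\mathcal B$. Under $\mathbb Q$, the bag consists of $n$ independent draws from $\mu$, and all conditional laws given the bag are those of $\mathbb P$. Theorem 1(b) gives $\mathrm{KL}(\mathbb Q\|\mathbb P)\le B$.

Note that $\bar q(\cdot\mid s_{1:n})=\mathbb P(s_{n+1}\in\cdot\mid\mathcal B)$. By Lemma 4, convexity and Lemma 5,
$$
\mathrm{Err}_n(q)\le2\,\mathbb E_{\mathbb Q}\mathrm{TV}\big(\mathbb P(s_{n+1}\in\cdot\mid\mathcal B),\mu\big)\le2\,\mathbb E_{\mathbb Q}U+2\,\mathbb E_{\mathbb Q}\mathrm{TV}(\nu_h,\mu). \tag{7}
$$

*(1) The last seam.* Since $U\le1$,
$$
\tfrac{an}2U^2\le mU^2+\big(\tfrac{an}2-m\big)_+ .
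$$
Pinsker's inequality and (T3) give $\mathbb E_{\mathbb P}e^{mU^2}\le2^{S-1}$. Also $\mathbb E_{\mathbb P}e^{-m}\le e^{-an(1-1/e)}$, so
$$
\mathbb E_{\mathbb P}e^{(an/2-m)_+}\le1+e^{an/2}\,\mathbb E_{\mathbb P}e^{-m}\le2 .
$$
Applying (T1) to each term gives $\frac{an}2\mathbb E_{\mathbb Q}U^2\le2B+S\log2$. As $B\ge6S/a\ge12S$, we obtain
$$
\mathbb E_{\mathbb Q}U\le\sqrt{\frac{25B}{6an}} . \tag{8}
$$

*(2) The inferred concept.* For each $h$, choose $E_h\subseteq\mathcal E$ with $\mathrm{TV}(\nu_h,\mu)=\mu(E_h)-\nu_h(E_h)$. Let $\hat\mu$ be the empirical law of the bag. Then
$$
\mathrm{TV}(\nu_h,\mu)\le\max_{h'}\big[\mu(E_{h'})-\hat\mu(E_{h'})\big]+\big[\hat\mu(E_h)-\nu_h(E_h)\big].
$$
Under $\mathbb Q$, Hoeffding's maximal inequality bounds the mean of the first term by $\sqrt{\log H/(2n)}$.

Under $\mathbb P$ and given $h$, the chain $(W_t)$ satisfies (T4) with $\lambda=1-a$, by (4). Thus
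$$
\mathbb E_{\mathbb P}\exp\big(\theta n[\hat\mu(E_h)-\nu_h(E_h)]\big)\le e^{n\theta^2/(4a)} .
$$
By (T1), the second term has $\mathbb Q$-mean at most
$$
\inf_{\theta>0}\Big[\frac B{\theta n}+\frac\theta{4a}\Big]=\sqrt{\frac B{an}} .
$$
Substituting these bounds in (7), and using $2(\sqrt{25/6}+1)<7$, proves the theorem. ∎

## D Proof of Theorem 3

Apply (7) and (8) to the single concept $P$, with $\mu=\nu$ and $B=6S/a$. This gives $\mathrm{Err}_n(P)\le\frac{10}a\sqrt{S/n}$. Define
$$
f=\mathbf 1_G(s_{1:n})\ \mathrm{TV}\big(\bar M(\cdot\mid s_{1:n},X_{\rm q}),\bar P(\cdot\mid s_{1:n},X_{\rm q})\big)\in[0,1].
$$
The triangle inequality gives
$$
\mathrm{Err}_n(M)\le\mathrm{Err}_n(P)+\tau+\mathbb E_{\nu^{n+1}}f . \tag{9}
$$
Averaging over orders does not increase total variation. Hence $\|\mathbf 1_G(w\bar P-\bar M)\|_1\le2\varepsilon+\tau$, and Lemma 4 yields
$$
\mathbb E_{\bar P}f\le\eta:=(2\varepsilon+\tau)/w . \tag{10}
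$$

If $\eta>1$, the theorem is trivial. Otherwise put $\theta=a/6$. Hölder's inequality, $f\le1$ and Theorem 1(a) give
$$
\mathbb E_{\nu^{n+1}}f\le\big(\mathbb E_{\nu^{n+1}}[fL]\big)^{\theta/(1+\theta)}\big(\mathbb E_{\nu^{n+1}}L^{-\theta}\big)^{1/(1+\theta)}\le e^S\eta^{a/7}.
$$
Since $\tau\le\eta\le\eta^{a/7}$, the result follows from (9). ∎

## E Proof of Theorem 4

We replace Lemmas 1 and 3 by two inequalities that do not count states. For an $n\times n$ matrix $A$, let
$$
\operatorname{ham}A=\sum_\sigma\prod_{t<n}A_{\sigma(t)\sigma(t+1)} .
$$
The first inequality compares cycle covers with Hamilton paths, in the spirit of Dyer et al. (1998).

**Lemma 6.** *Let $A_{ij}=u_i+D_{ij}$, where $0<b\le u_i\le1$. Suppose that $D\ge0$ has zero diagonal and at least $m_0$ zero rows. Then*
$$
\operatorname{per}A\le e^Y\operatorname{ham}A,\qquad Y=\frac{\sum_{ij}D_{ij}^2}{2b^2(m_0+1)(m_0+2)} .
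$$

*Proof.* Let $F$ range over sets of arcs on $[n]$ in which every in-degree and out-degree is at most one. Such a set consists of cycles and $m(F)=n-|F|$ paths, where isolated vertices count as paths. Expanding the permanent gives
$$
\operatorname{per}A=\sum_F\omega(F),\qquad\omega(F)=m(F)!\prod_{(i,j)\in F}D_{ij}\prod_{i\text{ ends a path}}u_i .
$$
Let $Z_c$ be the total weight of the sets with $c$ cycles. The paths of an acyclic $F$ can be concatenated in $m(F)!$ ways. Since $u_i\le1$, the same expansion gives $\operatorname{ham}A\ge Z_0$.

If $\omega(F)>0$, then $m(F)\ge m_0$ and every cycle has at least two vertices. Mark one cycle and delete the arcs leaving its two smallest vertices. This gives a set $F'$ in which the cycle has become two paths $p,p'$. Both $F$ and its marked cycle are determined by $F'$ and $\{p,p'\}$. Moreover,
$$
\frac{\omega(F)}{\omega(F')}\le\frac{D_{\mathrm{end}(p),\mathrm{start}(p')}\,D_{\mathrm{end}(p'),\mathrm{start}(p)}}{b^2(m_0+1)(m_0+2)} .
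$$
For fixed $F'$, the right side summed over unordered pairs of paths is at most $Y$, by $xy\le(x^2+y^2)/2$. Hence $cZ_c\le YZ_{c-1}$, and so $\sum_cZ_c\le e^YZ_0$. ∎

**Lemma 7.** *Let $A_{ij}\ge b$, with $0<b\le1/4$. Let $r_i$ and $c_j$ be the row and column means of $A$, and put $\Delta=\sum_i(r_i-1)^2+\sum_j(c_j-1)^2$. Then*
$$
\log\frac{\operatorname{per}A}{n!}\ge\sum_i(r_i-1)-\frac{19\Delta}{b^3}.
$$

*Proof.* If $C\ge0$ has all row and column means equal to one, then (T2) and Jensen's inequality in each row give
$$
\log\frac{\operatorname{per}A}{n!}\ge-\frac1n\sum_{ij}C_{ij}\log\frac{C_{ij}}{A_{ij}} . \tag{11}
$$
We construct $C$ by a variant of the rounding of Altschuler et al. (2017). Put $V_{ij}=A_{ij}-b$ and
$$
p_i=\frac{1-b}{\max(r_i,1)-b},\qquad p'_j=\frac{1-b}{\max(c_j,1)-b},\qquad V'_{ij}=p_iV_{ij}p'_j .
$$
Let $1-d_i$ and $1-d'_j$ be the row and column means of $V'$. Then $d_i,d'_j\in[b,1]$, and the two vectors have a common mean $\bar d$. Set $f_{ij}=d_id'_j/\bar d$ and $C=V'+f$. All row and column means of $C$ equal one.

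The log-sum inequality and $x\log(x/y)\le(x-y)+(x-y)^2/y$ give
$$
\frac1n\sum_{ij}C_{ij}\log\frac{C_{ij}}{A_{ij}}\le-\sum_i(r_i-1)+\frac1n\sum_{ij}V_{ij}(1-p_ip'_j)^2+\frac1{nb}\sum_{ij}(f_{ij}-b)^2 . \tag{12}
$$
By the definitions of $p_i$ and $p'_j$,
$$
(r_i-b)(1-p_i)^2\le\frac{(r_i-1)^2}{1-b},\qquad(c_j-b)(1-p'_j)^2\le\frac{(c_j-1)^2}{1-b}. \tag{13}
$$
Since $1-p_ip'_j\le(1-p_i)+(1-p'_j)$, the middle term on the right of (12) is at most $2\Delta/(1-b)\le3\Delta$.

For the last term, observe that
$$
d_i-b=(1-r_i)_++\frac{p_i}n\sum_jV_{ij}(1-p'_j).
$$
By Cauchy–Schwarz, the square of the second summand is at most $\frac{1-b}n\sum_jV_{ij}(1-p'_j)^2$. With (13), this gives $\sum_i(d_i-b)^2\le2\Delta$. The same bound holds for $\sum_j(d'_j-b)^2$ by symmetry, and for $n(\bar d-b)^2$ by convexity. Finally,
$$
|f_{ij}-b|\le\frac{|d_i-b|+|d'_j-b|+|\bar d-b|}{b}.
$$
So the last term of (12) is at most $18\Delta/b^3$. Combine this with (11). ∎

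**Proof of the KL bound.** Use the independent triples of Appendix B, and let $K_{ij}=k(z_i^+,z_j^-)$ for $i,j\le n$. Then $\Lambda\ge a\operatorname{ham}(K)/n!$.

Put $b=a/2$ and $k_1=(k-b)/(1-b)$. Then $k_1\ge b$, its mean under $\rho$ in either argument is one, and its second moment under $\rho\otimes\rho$ is at most $2\kappa$. Let $I\subseteq[n]$ contain each index independently with probability $b$, independently of the triples. Define
$$
A_{ij}=\begin{cases}1&i\in I,\\ k_1(z_i^+,z_j^-)&i\notin I,\ j\ne i,\\ b&i\notin I,\ j=i.\end{cases}
$$
Each term of $\operatorname{ham}$ uses a row at most once and avoids the diagonal. Therefore $\operatorname{ham}K=\mathbb E_I\operatorname{ham}A$, and Jensen's inequality gives $\mathbb E\log\operatorname{ham}K\ge\mathbb E\log\operatorname{ham}A$.

Apply Lemma 6 with $m_0=|I|$, taking $u_i=1$ on $I$ and $u_i=b$ elsewhere. We have $\sum_{ij}D_{ij}^2\le\sum_{i\ne j}k_1(z_i^+,z_j^-)^2$, and the latter sum is independent of $I$. The binomial law gives
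$$
\mathbb E\frac1{(|I|+1)(|I|+2)}\le\frac1{(n+1)(n+2)b^2}.
$$
Hence $\mathbb EY\le\kappa/b^4$.

Next apply Lemma 7. Given $W_i$ and $\mathbf 1_{i\in I}$, the off-diagonal entries of row $i$ are independent with mean one. The same holds for column $j$ given $W_j$. Each has unconditional variance at most $2\kappa$, and the diagonal entries lie in $[0,1]$. Therefore $\mathbb E\sum_i(r_i-1)\ge-1$ and $\mathbb E\Delta\le4\kappa$. By (5),
$$
\mathrm{KL}(\nu^{n+1}\|\bar P)\le\mathbb E[-\log\Lambda]\le\log\frac1a+1+\frac{76\kappa}{b^3}+\frac\kappa{b^4}\le\frac{21\kappa}{b^4}\le\frac{400\kappa}{a^4}.
$$

**Proof of consistency.** For $f_n$ with values in $[0,1]$ and any $\theta>0$, (T1) gives
$$
\mathbb E_{\nu^{n+1}}f_n\le\frac{400\kappa/a^4+\log(1+e^\theta\,\mathbb E_{\bar P}f_n)}{\theta}.
$$
Letting $n\to\infty$ and then $\theta\to\infty$ shows that $\mathbb E_{\bar P}f_n\to0$ implies $\mathbb E_{\nu^{n+1}}f_n\to0$.

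In Lemma 5, Cauchy–Schwarz gives $\mathbb E[U\mid m]\le\frac12\sqrt{\kappa/m}$, so $\mathbb EU\to0$. We may thus take $f_n=\mathrm{TV}(P(s_{n+1}\in\cdot\mid\mathcal B),\nu)$, and Lemma 4 yields $\mathrm{Err}_n(P)\to0$.

Inequalities (9) and (10) do not use Assumption 2. Taking $f_n$ to be the function $f$ that appears there gives $\mathrm{Err}_n(M)\to0$. ∎

## F Proof of Claim 1

Take the class as both entry and exit state. Both concepts satisfy Assumptions 1 and 2 with $S=10$ and $a=0.1$, so part 3 follows from Theorem 2.

For concept 1, $k$ equals $9.1$ when the two classes agree and $0.1$ otherwise. For concept 2, $k\equiv1$. Let $n_h$ count the context answers with topic $h$. Let $J$ count the seams of the prompt $\mathbf Z$ at which the class changes. By (1),
$$
\log\frac{P_1(\mathbf Z)}{P_2(\mathbf Z)}=(n_1-n_2)\log9+J\log0.1+(n-J)\log9.1 . \tag{14}
$$

In part 1, $J\sim\mathrm{Bin}(n,0.9)$. So (14), divided by $n$, converges in probability to
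$$
0.8\log9+0.9\log0.1+0.1\log9.1<-0.09 .
$$
The posterior concentrates on concept 2, which gives topic 1 probability $0.1$.

In part 2, $P_2$ does not depend on the order, so the most likely order minimizes $J$. Grouping the examples by class, with the query's class last, gives $J\le9$. Then (14), divided by $n$, converges in probability to $-0.8\log9+\log9.1>0$. The posterior concentrates on concept 1, which gives topic 2 probability $0.1$.

For the last statement, obtain $M'$ from $P_1$ by setting the topic of the final answer to $2$ whenever $J\ge n/2$. Under $P_1$ we have $J\sim\mathrm{Bin}(n,0.09)$. Hoeffding's inequality bounds the probability of this event by $e^{-2(0.41)^2n}\le e^{-n/3}$. For $\mathbf Z_{\rm stacked}$, its probability tends to one. ∎

## G Limitation and Future Work

Our results are statistical. A direct implementation of (2) evaluates $n!$ prompts, and we do not give a polynomial-time sampler. The guarantees concern the answer law averaged over the sampled order. We do not analyze how a Transformer reaches a small pre-training loss, and we report no experiments.

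Delimiters, or a shift in the input distribution, are treated as part of $\mu$ and are charged through $\mathrm{KL}(\mu\|\nu_h)$. The order $S/a$ in Theorem 1 is optimal, but we do not claim optimal dependence on $a$ in Theorems 2–4. Efficient ordering, and concepts that can only reset over several segments, remain open.
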